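\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}_k}
\newcommand{\T}{\mathcal{T}_P}
\newcommand{\ksd}{\mathcal{S}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\bl}{d_{BL}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Detecting Non-convergence with Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Stein discrepancies (KSDs) compare a sample with a target distribution known only through
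its score function. Gorham and Mackey proved that, for distantly dissipative targets with Lipschitz
score, the KSD of an inverse multiquadric kernel with exponent in $(-1,0)$ tends to zero only along
sequences converging weakly to the target. We give a proof of this theorem in about one page. It
rests on a single observation: once $\R^d$ is mapped onto the unit ball, the reproducing kernel
Hilbert space contains every polynomial, multiplied by a fixed weight. A polynomial of degree one
gives tightness, and the Weierstrass approximation theorem identifies the limit. The proof uses no
Stein equation, Fourier transform, Bessel function, or Schwartz distribution. As a supplement, the
same polynomials improve Gorham and Mackey's bound on the bounded Lipschitz metric from order
$(\log(1/\ksd))^{-1/2}$ to the optimal order $(\log(1/\ksd))^{-1}$, where $\ksd$ is the KSD.
\end{abstract}

\section{Introduction}

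A biased Markov chain Monte Carlo sampler can mix well and still settle on the wrong distribution.
To judge its output, one needs a computable quantity that is small only when the sample is close to
the target $P$. The \emph{kernel Stein discrepancy} (KSD) of \citet{CSG16} and \citet{LLJ16}, which
builds on \citet{GM15} and \citet{OGC17}, is easy to compute, but whether a small value can be
trusted depends on the kernel. \citet{GM17} showed that Gaussian and Mat\'ern KSDs can be fooled in
dimension $d\ge3$. Their main theorem (Theorem~8 there) states that the KSD of a slowly decaying
\emph{inverse multiquadric} (IMQ) kernel cannot.

The original proof has two long parts. The first solves the Stein equation using the diffusion
estimates of \citet{Eberle16} and \citet{GDVM19}, and then smooths, truncates, and band-limits the
solution until it lies in the reproducing kernel Hilbert space (RKHS). The second establishes
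tightness by bounding the RKHS norm of a particular vector field through generalized Fourier
transforms and Bessel function inequalities. \citet{BSGM24} replaced the first part with a theory of
kernels that separate Schwartz distributions, and took the norm bound in the second part from the
original paper. We replace both parts with one elementary lemma and two short applications of it.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:results} states the lemma, the theorem,
and a quantitative supplement, and Section~\ref{sec:related} describes what is taken from earlier
work. The complete proof of the theorem occupies Appendices~\ref{app:lemma} and~\ref{app:main}. The
remaining appendices concern only the supplement.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector or matrix, $B_R$ for the open ball of
radius $R$ about the origin, and $\Rightarrow$ for weak convergence. For a function $g$, $M_0(g)$ is
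its supremum norm and $M_1(g)$ its Lipschitz constant. The class $C^1_c$ consists of the compactly
supported $C^1$ functions. For $\alpha\in\mathbb{N}_0^d$ we set $x^\alpha=\prod_i x_i^{\alpha_i}$,
$\alpha!=\prod_i\alpha_i!$, and $|\alpha|=\sum_i\alpha_i$. The letter $C$ denotes a positive constant
that depends only on the target and the kernel and may change between occurrences.

\section{Quality measures and targets}\label{sec:setting}

Let $P$ have a positive $C^1$ density $p$ on $\R^d$, with score $b\defeq\nabla\log p$. The
\emph{Langevin Stein operator} sends a vector field $g:\R^d\to\R^d$ to the function
\[
\T g\defeq \dv(pg)/p=\inner{b}{g}+\dv g .
\]
Throughout, $k$ is the IMQ kernel
\[
k(x,y)=(c^2+\norm{x-y}^2)^{\beta},\qquad c>0,\quad\beta<0,
\]
and $\K$ is its RKHS. Vector fields $g\in\K^d$ carry the norm
$\norm{g}_{\K^d}^2=\sum_j\norm{g_j}_{\K}^2$. The KSD of a probability measure $\mu$ is
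\[
\ksd(\mu)\defeq\sup\bigl\{|\E_\mu[\T g]| : \norm{g}_{\K^d}\le1\bigr\}.
\]
As in \citet{BSGM24}, the supremum runs over those $g$ for which the expectation exists in
$[-\infty,\infty]$, so $\mu$ need not have any moments. Our two theorems use the definition only
through the inequality
\begin{equation}\label{eq:ksd}
|\E_\mu[\T g]|\le\norm{g}_{\K^d}\,\ksd(\mu)
\qquad\text{for all $g\in\K^d$ with $\T g$ bounded below.}
\end{equation}
This inequality also holds if one prefers to set $\ksd(\mu)=\infty$ whenever some $\T g$ fails to be
$\mu$-integrable.

The class of targets is that of \citet{GM17}.

\begin{definition}[Distant dissipativity; \citealp{Eberle16,GDVM19}]
We write $P\in\pset$ if $b$ is Lipschitz and $\liminf_{r\to\infty}\kappa(r)>0$, where
$\kappa(r)\defeq\inf\{-2\inner{b(x)-b(y)}{x-y}/r^2:\norm{x-y}=r\}$.
\end{definition}

Taking $y=0$ shows that each $P\in\pset$ satisfies, for some $\eta>0$ and all $x$,
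\begin{equation}\label{eq:drift}
\norm{b(x)}\le C(1+\norm{x})\qquad\text{and}\qquad-\inner{b(x)}{x}\ge\eta\norm{x}^2-C .
\end{equation}

\section{Stein discrepancies with polynomials}\label{sec:results}

\subsection{Selecting the test functions}

Define
\[
w(x)\defeq(c^2+\norm{x}^2)^{1/2}\qquad\text{and}\qquad\xi(x)\defeq x/w(x).
\]
The map $\xi$ is a diffeomorphism from $\R^d$ onto $B_1$, with inverse
$z\mapsto cz/(1-\norm{z}^2)^{1/2}$. Our test functions are weighted polynomials in $\xi$.

\begin{lemma}[Weighted polynomials lie in the IMQ RKHS]\label{lem:poly}
If $\gamma>-\beta$ and $F:\R^d\to\R$ is a polynomial, then $w^{-\gamma}F(\xi)\in\K$.
\end{lemma}

The proof in Appendix~\ref{app:lemma} combines the Gamma integral with the exponential series.

\subsection{Detecting non-convergence}

The next result is Theorem~8 of \citet{GM17}, together with the tightness assertion of their
Theorem~15.

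\begin{theorem}[IMQ KSD controls weak convergence]\label{thm:main}
Let $P\in\pset$, $c>0$, and $\beta\in(-1,0)$, and let $(\mu_m)_{m\ge1}$ be any sequence of
probability measures on $\R^d$. If $\limsup_m\ksd(\mu_m)<\infty$, then $(\mu_m)_{m\ge1}$ is
uniformly tight. If $\ksd(\mu_m)\to0$, then $\mu_m\Rightarrow P$.
\end{theorem}

The proof in Appendix~\ref{app:main} applies Lemma~\ref{lem:poly} twice. Since $\beta>-1$, we may
take $\gamma<1$. The growth of the score then outweighs the decay of $w^{-\gamma}$, and tightness
follows. At $\gamma=1$ the two balance, so $\T$ turns $C^1$ approximation on the unit ball into
uniform approximation on $\R^d$. Every weak limit therefore satisfies Stein's identity for all
fields in $C^1_c$, and only $P$ does so. The argument needs nothing from $P\in\pset$ beyond
\eqref{eq:drift}.

\subsection{Quantifying convergence}

\citet[Thm.~15]{GM17} also bound the bounded Lipschitz metric
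\[
\bl(\mu,P)\defeq\sup\{|\E_\mu[h]-\E_P[h]|:M_0(h)+M_1(h)\le1\}
\]
by a quantity of order $(\log(1/\ksd(\mu)))^{-1/2}$. Our proof of Theorem~\ref{thm:main} uses
compactness and so gives no rate. Lemma~\ref{lem:poly} nevertheless yields a better one.

\begin{theorem}[Logarithmic rate]\label{thm:rate}
Let $P\in\pset$, $c>0$, and $\beta\in(-1,0)$. Every probability measure $\mu$ with
$0<\ksd(\mu)\le1/2$ satisfies $\bl(\mu,P)\le C/\log(1/\ksd(\mu))$.
\end{theorem}

The proof in Appendix~\ref{app:rate} replaces the Weierstrass theorem with Jackson's kernel and
compactness with a Poincar\'e inequality. Our last result, proved in Appendix~\ref{app:sharp}, shows
that this rate cannot be improved.

\begin{proposition}[The logarithmic rate is optimal]\label{prop:sharp}
For $P=\mathcal{N}(0,I_d)$, there are probability measures $\mu_n$ with $\ksd(\mu_n)\to0$ and
$\liminf_n\bl(\mu_n,P)\log(1/\ksd(\mu_n))>0$.
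\end{proposition}

\section{Related and future work}\label{sec:related}

Theorem~\ref{thm:main} is due to \citet{GM17}. So are the vector field $g_0$ in Step~1 of our proof
and the idea of deducing tightness from the growth of $\T g_0$ (their Lemmas~16 and~17). The plan of
combining tightness with identification of the limit, in place of solving the Stein equation, appears
in \citet{HSR20} and \citet{BSGM24}. The latter contains the closest proof known to us. It covers
more kernels and targets than we do, and it too identifies the limit through the weak equation
$\nabla\mu=b\mu$. It reaches that equation through kernel embeddings of Schwartz distributions, and
it cites the Bessel function computation of \citet{GM17} for the fact that $g_0\in\K^d$. Our
contribution is to obtain both from Lemma~\ref{lem:poly}. For control of moments see \citet{KBGM22},
and for a recent survey see \citet{LMO26}.

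The two ingredients of Lemma~\ref{lem:poly} are classical: the IMQ kernel is a mixture of Gaussian
kernels \citep{Schoenberg38}, and the exponential series gives a feature map for the Gaussian kernel
\citep{SHS06,Minh10}. In the case $d=1$, $\beta=-1$, \citet{TK22} construct an orthonormal basis of
rational functions for $\K$ by Fourier methods. In the proof of Theorem~\ref{thm:rate}, the smoothing
estimate is a dual form of one in \citet[Lem.~12]{GM17}, the polynomial is Jackson's kernel from
approximation theory, and the Poincar\'e inequality is proved by the Lyapunov method of
\citet{BBCG08}.

Our argument relies on the form of the IMQ kernel, and it does not reprove the results of
\citet{GM17} on general translation-invariant kernels. It would be useful to know which other
Gaussian mixtures admit an equally simple treatment, and how the best constant in
Theorem~\ref{thm:rate} depends on the dimension.

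\appendix

\section{Proof of Lemma~\ref{lem:poly}: Weighted polynomials lie in the IMQ RKHS}\label{app:lemma}

We use the standard description of an RKHS by a feature map \citep[Thm.~4.21]{SC08}: if
$k(x,y)=\inner{\Psi(x)}{\Psi(y)}_H$ for a map $\Psi$ into a Hilbert space $H$, then for each $u\in H$
the function $\inner{u}{\Psi(\cdot)}_H$ lies in $\K$ and has norm at most $\norm{u}_H$.

Let $s\defeq-\beta$, and let $\lambda(dt)\defeq e^{-c^2t}\,dt/t$ on $(0,\infty)$. The Gamma integral
and the power series of $e^{2t\inner{x}{y}}$ give
\[
k(x,y)=\frac1{\Gamma(s)}\int t^{s}e^{-t\norm{x-y}^2}\lambda(dt)
=\int\sum_{\alpha\in\mathbb{N}_0^d}\Psi_\alpha(x,t)\Psi_\alpha(y,t)\,\lambda(dt),
\]
where
\[
\Psi_\alpha(x,t)\defeq A_\alpha\,t^{(s+|\alpha|)/2}\,x^\alpha e^{-t\norm{x}^2}
\qquad\text{and}\qquad
A_\alpha\defeq\Bigl(\frac{2^{|\alpha|}}{\alpha!\,\Gamma(s)}\Bigr)^{1/2}.
\]
Thus $\Psi(x)\defeq(\Psi_\alpha(x,\cdot))_\alpha$ is a feature map into
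$H=\bigoplus_\alpha L^2(\lambda)$. Fix $\alpha$, and let $u$ equal $t^{(\gamma-s)/2}$ in coordinate
$\alpha$ and zero in all other coordinates. Then
$\norm{u}_H^2=\int_0^\infty t^{\gamma-s-1}e^{-c^2t}\,dt$ is finite because $\gamma>s$. Hence $\K$
contains the function
\begin{equation}\label{eq:monomial}
\inner{u}{\Psi(x)}_H
=A_\alpha\,x^\alpha\int_0^\infty t^{(\gamma+|\alpha|)/2-1}e^{-tw(x)^2}dt
=A_\alpha\,\Gamma\bigl(\tfrac{\gamma+|\alpha|}2\bigr)\,w(x)^{-\gamma}\xi(x)^\alpha .
\end{equation}
This proves the claim for monomials, and linearity gives the rest. \qed

\section{Proof of Theorem~\ref{thm:main}: IMQ KSD controls weak convergence}\label{app:main}

\paragraph{Step 1: Tightness}
Let $\gamma_0\defeq(1-\beta)/2\in(-\beta,1)$. The field $g_0\defeq-w^{-\gamma_0}\xi$ lies in $\K^d$
by Lemma~\ref{lem:poly}. By \eqref{eq:drift} and $w\ge c$,
\begin{equation}\label{eq:coercive}
(\T g_0)(x)=\frac{-\inner{b(x)}{x}-d+(1+\gamma_0)\norm{\xi(x)}^2}{w(x)^{1+\gamma_0}}
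\ge\eta\,w(x)^{1-\gamma_0}-C .
\end{equation}
So \eqref{eq:ksd} gives, for every probability measure $\mu$,
\begin{equation}\label{eq:moment}
\E_\mu[w^{1-\gamma_0}]\le C(1+\ksd(\mu)).
\end{equation}
The tightness claim follows from Markov's inequality.

Now suppose that $\ksd(\mu_m)\to0$. By Prokhorov's theorem, it suffices to show that every weak
subsequential limit $\mu$ equals $P$. Passing to a subsequence, we assume that
$\mu_m\Rightarrow\mu$.

\paragraph{Step 2: Stein's identity for the limit}
For a $C^1$ map $F:\R^d\to\R^d$, let $g_F\defeq F(\xi)/w$. Since $\nabla w=\xi$ and
$\nabla\xi=(I-\xi\xi^\top)/w$,
\[
\T g_F=\inner{b/w-\xi/w^2}{F(\xi)}+w^{-2}\tr\bigl[(\nabla F)(\xi)\,(I-\xi\xi^\top)\bigr].
\]
The functions $\xi$, $1/w$, and $b/w$ are bounded and continuous. Hence $\T g_F$ is continuous, and
\begin{equation}\label{eq:continuity}
M_0(\T g_F)\le C\sup_{B_1}\bigl(\norm{F}+\norm{\nabla F}\bigr).
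\end{equation}
If $F$ is a polynomial map, then $g_F\in\K^d$ by Lemma~\ref{lem:poly} with $\gamma=1$, so weak
convergence and \eqref{eq:ksd} give
\[
\E_\mu[\T g_F]=\lim_m\E_{\mu_m}[\T g_F]=0 .
\]
By the Weierstrass theorem, each $F\in C^1_c$ is a limit of polynomial maps, uniformly on $B_1$
together with its first derivatives.\footnote{Convolve $F$ with a narrow Gaussian and truncate the
Taylor series of the resulting entire function; see \citet[Ch.~15]{Treves67}.} By
\eqref{eq:continuity}, the identity $\E_\mu[\T g_F]=0$ extends to all such $F$. Every field
$g\in C^1_c$ arises in this way: take $F=(wg)\circ\xi^{-1}$ on $B_1$ and $F=0$ elsewhere. Therefore
$\E_\mu[\T g]=0$ for all $g\in C^1_c$.

\paragraph{Step 3: Identifying the limit}
Let $\nu(dx)\defeq\mu(dx)/p(x)$, a locally finite measure. For a scalar function $\phi\in C^1_c$, a
vector $v\in\R^d$, and $t\in\R$, apply Step~2 to $g(x)=v\,\phi(x+tv)/p(x)$ to get
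\[
0=\int\inner{v}{\nabla\phi(x+tv)}\,\nu(dx)=\frac{d}{dt}\int\phi(x+tv)\,\nu(dx).
\]
So $\nu$ is translation invariant and hence a multiple of Lebesgue measure. Thus $\mu$ is a multiple
of $P$, and since both have mass one, $\mu=P$. \qed

\section{Proof of Theorem~\ref{thm:rate}: Logarithmic rate}\label{app:rate}

We will smooth $\mu$ and show that the resulting density is nearly proportional to $p$. The argument
uses two lemmas, proved in Appendices~\ref{app:mollifier} and~\ref{app:poincare}.

\begin{lemma}[Concentrated densities in the RKHS]\label{lem:mollifier}
For each odd $n\ge1$ there is a smooth probability density $\rho\in\K$, with $w\rho$ and $\nabla\rho$
bounded, such that $\int\norm{x}\rho(x)\,dx\le C/n$ and $\norm{\rho}_{\K}\le e^{Cn}$.
\end{lemma}

\begin{lemma}[Poincar\'e inequality on large balls]\label{lem:poincare}
There is an $R_0>0$ such that, for all $R\ge R_0$ and all scalar $f\in C^1$,
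\[
\int_{B_R}|f-\theta|\,dP\le C\int_{B_R}\norm{\nabla f}\,dP,
\]
where $\theta$ is the Lebesgue average of $f$ over $B_{R_0}$.
\end{lemma}

Write $\ksd=\ksd(\mu)$, fix an odd $n$, and take $\rho$ from Lemma~\ref{lem:mollifier}. Let
$X\sim\mu$ and $Y\sim\rho$ be independent. The law $Q$ of $X+Y$ has the $C^1$ density
$q(y)=\E[\rho(y-X)]$, and $\bl(\mu,Q)\le\E\norm{Y}\le C/n$.

\paragraph{Step 1: Bounding the gradient of $f\defeq q/p$}
We have $p\nabla f=\nabla q-bq$, so
\[
p(y)\nabla f(y)=\E\bigl[(\nabla\rho)(y-X)-b(X)\rho(y-X)\bigr]+\E\bigl[(b(X)-b(y))\rho(y-X)\bigr].
\]
The inner product of the first term with a unit vector $v$ is $-\E_\mu[\T g]$ for
$g=v\rho(y-\cdot)$. Here $\T g$ is bounded, and $\norm{g}_{\K^d}=\norm{\rho}_{\K}$ because the map
$x\mapsto y-x$ preserves $k$. By \eqref{eq:ksd}, the first term has norm at most $e^{Cn}\ksd$. The
norm of the second term has integral over $y$ at most $M_1(b)\,\E\norm{Y}$.
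Lemma~\ref{lem:poincare} therefore gives, for $R\ge R_0$,
\begin{equation}\label{eq:inside}
\int_{B_R}|q-\theta p|\,dy\le C\bigl(R^de^{Cn}\ksd+1/n\bigr).
\end{equation}
Moreover $0\le\theta\le C$, since $\int q=1$ and $p$ is bounded away from zero on $B_{R_0}$.

\paragraph{Step 2: Bounding the tails}
By \eqref{eq:moment} and $\E\norm{Y}\le C$, we have $\E\norm{X+Y}^{1-\gamma_0}\le C$. The same moment
of $P$ is finite, because integrating \eqref{eq:drift} along rays gives
$p(x)\le Ce^{-\eta\norm{x}^2/4}$. Choose $R=R_0n^{1/(1-\gamma_0)}$. By Markov's inequality, $Q$ and
$P$ each put mass at most $C/n$ outside $B_R$. Hence \eqref{eq:inside} also holds with the integral
taken over $\R^d$.

\paragraph{Step 3: Choosing $n$}
Since $|1-\theta|\le\int|q-\theta p|$, we have $\bl(Q,P)\le\int|q-p|\le2\int|q-\theta p|$. Absorbing
$R^d$ into the exponential, we find a constant $A>0$, depending only on the target and the kernel,
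such that
\[
\bl(\mu,P)\le C/n+e^{An}\ksd\qquad\text{for all odd }n\ge1 .
\]
Let $L\defeq\log(1/\ksd)$. If $L\ge2A$, take the largest odd $n\le L/(2A)$. Then $n\ge L/(6A)$ and
$e^{An}\ksd\le e^{-L/2}\le2/L$, so $\bl(\mu,P)\le C/L$. If $L<2A$, then
$\bl(\mu,P)\le2\le4A/L$. \qed

\subsection{Proof of Lemma~\ref{lem:mollifier}: Concentrated densities in the RKHS}
\label{app:mollifier}

Let $\tau_n$ be the $n$th Chebyshev polynomial. The recursion $\tau_{n+1}=2t\tau_n-\tau_{n-1}$ shows
that the absolute values of its coefficients sum to at most $3^n$. For odd $n$, $\tau_n$ is odd and
equals $\pm\sin(n\arcsin t)$ on $[-1,1]$. Hence $j(t)\defeq(\tau_n(t)/(nt))^4$ is a polynomial with
\[
0\le j(t)\le\min(1,(nt)^{-4})\ \text{ for }|t|\le1,
\qquad j(t)\ge(2/\pi)^4\ \text{ for }|t|\le1/n .
\]
Put $J(z)\defeq\prod_ij(z_i)$ and $\rho\defeq w^{-d-3}J(\xi)/N$, where $N$ is the normalizing
constant. Then $\rho$ is smooth, $w\rho$ and $\nabla\rho$ are bounded, and $\rho\in\K$ by
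Lemma~\ref{lem:poly}. Integrating over $B_{c/n}$ alone shows that $N\ge n^{-d}/C$. Since
$\det\nabla\xi=c^2w^{-d-2}$, the substitution $z=\xi(x)$ and a rescaling give
\[
\int\norm{x}\rho(x)\,dx=\frac1{c^2N}\int_{B_1}\norm{z}J(z)\,dz
\le\frac{n^{-d-1}}{c^2N}\int_{\R^d}\norm{z}\prod_i\min(1,z_i^{-4})\,dz\le\frac Cn .
\]

To bound the RKHS norm, use \eqref{eq:monomial} with $\gamma=d+3$. For $\ell=|\alpha|$ we have
$\alpha!\le\ell!$, so
\[
\norm{w^{-\gamma}\xi^\alpha}_{\K}^2\le\frac{C\,\ell!}{2^\ell\,\Gamma((\gamma+\ell)/2)^2}.
\]
Increasing $\ell$ by two multiplies the right side by $(\ell+1)(\ell+2)/(\gamma+\ell)^2\le1$, so
these norms are bounded uniformly in $\alpha$. The absolute values of the coefficients of $J$ sum to
at most $3^{4dn}$. Therefore $\norm{\rho}_{\K}\le Cn^d\,3^{4dn}\le e^{Cn}$. \qed

\subsection{Proof of Lemma~\ref{lem:poincare}: Poincar\'e inequality on large balls}
\label{app:poincare}

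By \eqref{eq:coercive}, there is an $R_0$ with $1\le\T g_0+C\,\mathbf{1}_{B_{R_0}}$ everywhere. Let
$\phi\defeq|f-\theta|$. This function is locally Lipschitz, with
$\norm{\nabla\phi}\le\norm{\nabla f}$ almost everywhere. The field $g_0$ is bounded and points inward
on $\partial B_R$, so the divergence theorem gives
\[
\int_{B_R}\phi\,\T g_0\,dP=\int_{B_R}\phi\,\dv(pg_0)\,dx
\le-\int_{B_R}\inner{\nabla\phi}{g_0}\,dP\le C\int_{B_R}\norm{\nabla f}\,dP .
\]
The classical Poincar\'e inequality on a fixed ball \citep[Sec.~5.8.1]{Evans10} states that
$\int_{B_{R_0}}\phi\,dx\le C\int_{B_{R_0}}\norm{\nabla f}\,dx$. We may replace $dx$ with $dP$ in it,
because $p$ and $1/p$ are bounded on $B_{R_0}$. Multiplying $1\le\T g_0+C\,\mathbf{1}_{B_{R_0}}$ by
$\phi$ and integrating over $B_R$ against $P$ now gives the claim. \qed

\section{Proof of Proposition~\ref{prop:sharp}: The logarithmic rate is optimal}\label{app:sharp}

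Let $\mu_n$ have density $(1+\sin(nx_1))\,p(x)$. The test function $h(x)=\sin(nx_1)/(n+1)$ shows that
$\bl(\mu_n,P)\ge(1-e^{-2n^2})/(2n+2)$.

Functions in $\K$ are bounded and have bounded continuous gradients \citep[Cor.~4.36]{SC08}, so
integration by parts gives $\E_{\mu_n}[\T g]=-n\,\E[g_1(Z)\cos(nZ_1)]$ for $g\in\K^d$ and $Z\sim P$.
By the reproducing property,
\[
\ksd(\mu_n)^2=n^2\,\E[k(Z,Z')\cos(nZ_1)\cos(nZ_1')],
\]
where $Z'$ is an independent copy of $Z$. For complex $x_1$ with $|\operatorname{Im}x_1|\le c/2$ and
all other coordinates real, $c^2+\sum_i(x_i-y_i)^2$ has real part at least $3c^2/4$. So $k$ is
holomorphic in $x_1$ and uniformly bounded on that strip. Shifting the $x_1$ contour by $ic/2$ gives
$|\E[k(Z,y)e^{inZ_1}]|\le Ce^{-cn/2}$ for all $y\in\R^d$. Hence $\ksd(\mu_n)\le Cne^{-cn/4}$, and
$\liminf_n\bl(\mu_n,P)\log(1/\ksd(\mu_n))\ge c/8$. \qed

\end{document}
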